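\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,tcolorbox,hyperref}
\let\epsilon=\varepsilon
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\scale}{\mathsf{scale}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\Fa}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{claim}[theorem]{Claim}

\title{Single-Exponential Approximation Algorithms for\\ Non-Uniform $k$-Center}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Non-uniform $k$-center (NUkC) asks to cover a set of clients by $k$ balls of prescribed radii, dilated as little as possible. Bandyapadhyay, Friggstad and Mousavi gave a $3$-approximation in time $2^{O(k\log k)}n^2$, and a $2$-approximation when the clients are the candidate centers. We ask whether the $\log k$ in the exponent is needed.

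It is not, if any fixed loss $\epsilon>0$ is allowed. We give a $(3+\epsilon)$-approximation in time $O(\log(2/\epsilon))^k\,n$ and, when every client is a candidate center, a $(2+\epsilon)$-approximation in time $O(1/\epsilon)^k\,n$. Without reading the radii, the algorithm computes one list of covers that approximates every feasible vector of radii in every coordinate. The exponential size of this list and the factor $2$ cannot be improved.

We also show that a single-exponential algorithm with factor exactly $2$ would solve Gap-3SAT on $N$ variables in time $2^{O(N/\sqrt{\log N})}$. Under Gap-ETH, factor $2$ needs time $2^{\Omega(k\sqrt{\log k})}$, and factor $2+\epsilon$ needs time $2^{\Omega(k\sqrt{\log(1/\epsilon)})}$.
\end{abstract}

\section{Introduction}

In center-based clustering, the points of a metric space are grouped around a small number of representatives. The $k$-center objective measures such a clustering by its largest radius, and farthest-first traversal approximates it within a factor of $2$ \cite{Gon85}. This objective gives every cluster the same radius, which is a poor fit for data whose clusters have very different extents. Chakrabarty, Goyal and Krishnaswamy \cite{CGK20} proposed to prescribe a radius for each ball. We use the formulation of \cite{BFM22}, which distinguishes clients from candidate centers.

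\begin{definition}[Non-Uniform $k$-center (NUkC)]
The input consists of finite nonempty sets $\Cl$ of clients and $\Fa$ of candidate centers in a metric space $(X,\dist)$, and radii $r_1\ge\dots\ge r_k>0$. The task is to choose $c_1,\dots,c_k\in\Fa$ and a smallest possible dilation $\alpha$ such that the balls $B(c_i,\alpha r_i)$ cover $\Cl$. We write $n=|\Cl\cup\Fa|$.
\end{definition}

It is NP-hard to approximate NUkC within any constant factor \cite{CGK20}. The known polynomial-time algorithms therefore either open extra balls \cite{CGK20,BNZ25,BP26} or assume a constant number of distinct radii; see \cite{BP26} for an account of the latter work. A third option is to allow a \emph{fixed-parameter tractable} (FPT) running time $f(k)\,n^{O(1)}$. Bandyapadhyay, Friggstad and Mousavi \cite{BFM22} obtained a $3$-approximation in time $2^{O(k\log k)}n^2$. They also obtained a $2$-approximation when $\Cl=\Fa$, by an argument that only uses $\Cl\subseteq\Fa$. To our knowledge, no faster constant-factor approximation is known for the unrestricted problem.

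Their algorithm repeatedly takes an uncovered client and guesses the radius of its optimal ball. There are $k$ guesses with $k$ possible outcomes each. Rounding does not reduce this number, since the radii may occupy $k$ different scales. Nor can small radii be ignored, as they can when one minimizes the sum of the radii. This suggests the following questions.

\begin{tcolorbox}
Does NUkC have a constant-factor approximation in time $2^{O(k)}n^{O(1)}$? Can the factors $2$ and $3$ be retained?
\end{tcolorbox}

The answer to the first question is yes, with factors arbitrarily close to $2$ and $3$.

\begin{theorem}[Informal]\label{thm:intro}
NUkC has a $(3+\epsilon)$-approximation in time $O(\log(2/\epsilon))^k\,n$. If $\Cl\subseteq\Fa$, it has a $(2+\epsilon)$-approximation in time $O(1/\epsilon)^k\,n$.
\end{theorem}

This follows from a structural result, Theorem~\ref{thm:list} in Section~\ref{sec:alg}. For fixed $\epsilon$, every instance has a list of $2^{O(k)}$ covers that approximates \emph{all} covers by $k$ balls, radius by radius. Such a list is an approximate Pareto set in the sense of \cite{PY00}, but its size does not depend on the range of the distances. In Section~\ref{sec:lists} we show unconditionally that such lists need $2^{\Omega(k)}$ entries for every constant factor, and that below factor $2$ their size is not bounded by any function of $k$.

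The closest earlier results concern norms of the radii. Gadekar \cite{Gad26} computes a list of $2^{O(k\log(k/\epsilon))}$ solutions that contains a $(3+\epsilon)$-approximation for every monotone symmetric norm, in a model that also has fairness constraints and outliers. Grandoni, Gupta and Yadav \cite{GGY26} give a randomized $(1+\epsilon)$-approximation for the sum of diameters in time $O(1/\epsilon)^kn^{O(1)}$. Neither guarantee controls the individual radii, which is what NUkC requires.

In Section~\ref{sec:hard} we address the second question by a reduction from Gap-3SAT.

\begin{theorem}[Informal]\label{thm:introhard}
A $2$-approximation in time $2^{O(k)}n^{O(1)}$ for NUkC with $\Cl\subseteq\Fa$ would solve Gap-3SAT on $N$ variables in time $2^{O(N/\sqrt{\log N})}$. Under Gap-ETH, factor $2$ needs time $2^{\Omega(k\sqrt{\log k})}$ on these instances, and factor $2+\epsilon$ needs time $2^{\Omega(k\sqrt{\log(1/\epsilon)})}$.
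\end{theorem}

The formal statements are Theorem~\ref{thm:red} and Corollary~\ref{cor:hard}. Under Gap-ETH, then, every factor above $2$ is single-exponential, while factor $2$ itself is FPT but \emph{slightly superexponential}, in the terminology of \cite{LMS18}. Moreover, the logarithmic base that suffices for $3+\epsilon$ is impossible for $2+\epsilon$. Table~\ref{tab} collects the bounds.

Three points remain open. The upper and lower bounds in Table~\ref{tab} do not match. Our reduction uses centers that are not clients, so it does not apply to the subclass $\Cl=\Fa$. We also do not know whether factor exactly $3$ is possible in single-exponential time.

\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|c|c|c|c|}
\hline
\textbf{Centers} & \textbf{Factor} & \textbf{Upper bound} & \textbf{Lower bound (Gap-ETH)}\\ \hline
arbitrary & $3$ & $2^{O(k\log k)}n^2$ \cite{BFM22} & \\
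arbitrary & $3+\epsilon$ & $O(\log(2/\epsilon))^k\,n$, Thm.~\ref{thm:nukc} & \\ \hline
$\Cl\subseteq\Fa$ & $2$ & $2^{O(k\log k)}n^2$ \cite{BFM22} & $2^{\Omega(k\sqrt{\log k})}$, Cor.~\ref{cor:hard}\\
$\Cl\subseteq\Fa$ & $2+\epsilon$ & $O(1/\epsilon)^k\,n$, Thm.~\ref{thm:nukc} & $2^{\Omega(k\sqrt{\log(1/\epsilon)})}$, Cor.~\ref{cor:hard}\\ \hline
\end{tabular}
\caption{Running times for approximating NUkC in general metrics.}
\label{tab}
\end{table}

\section{Non-Uniform $k$-Center}\label{sec:alg}

A \emph{$k$-cover} is a family of at most $k$ balls, with centers in $\Fa$ and nonnegative radii, whose union contains $\Cl$. Its \emph{profile} is the nonincreasing vector of its radii, padded with zeros to length $k$. A cover $\B$ \emph{$\alpha$-dominates} a cover $\B^*$ if the profile of $\B$ is at most $\alpha$ times the profile of $\B^*$ in every coordinate. Logarithms are to base $2$. We charge unit time for a distance evaluation, an arithmetic operation, or computing $\lfloor\log x\rfloor$. We make no attempt to optimize constants.

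\begin{theorem}\label{thm:list}
Let $0<\epsilon\le1$. A deterministic algorithm computes, in time $O(\log(2/\epsilon))^k\,n$, a list of $O(\log(2/\epsilon))^k$ many $k$-covers such that every $k$-cover is $(3+\epsilon)$-dominated by a member of the list. If $\Cl\subseteq\Fa$, the factor $2+\epsilon$ is achieved with $O(1/\epsilon)^k$ covers in time $O(1/\epsilon)^k\,n$.
\end{theorem}

As in \cite{HS86,BFM22}, we cover a cluster by a large enough ball around one of its clients, and we choose these clients farthest-first \cite{Gon85}. The new ingredient is the way the radii are found. We compare the size of a cluster with a power of two only at scales where the answer matters. One cluster may need many comparisons, but we show that all clusters together need only $O(k)$, however widely the scales are spread.

\paragraph{Preliminary Step: Queries to a fixed cover.}
Fix a $k$-cover $\B^*$ and assign every client to one ball that contains it. The clients assigned to a ball form a \emph{cluster}. For a client $p$, let $D(p)$ be twice the radius of its ball, let $f(p)$ be a nearest point of $\Fa$, and let $\delta(p)=\dist(p,f(p))$. The cluster of $p$ lies in $B(p,D(p))$, and $\delta(p)\le D(p)/2$. For distinct points we write $\scale(p,x)=\lfloor\log\dist(p,x)\rfloor$.

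For now the algorithm may ask questions about $D$. A \emph{coarse query} $(p,j)$, where $j\in\mathbb Z$, asks whether $D(p)\ge2^j$. A \emph{fine query}, described below, is answered by an element of a set $\Lambda\subset(1,2]$ that contains $2$. This set depends on the target factor $\alpha$:
\begin{align*}
\alpha&=2+\epsilon: & \Lambda&=\{1+i/L:1\le i\le L\}, & L&=\lceil2/\epsilon\rceil;\\
\alpha&=3+\epsilon: & \Lambda&=\{1+(2/3)^i:0\le i\le L\}, & L&=\lceil\log_{3/2}(2/\epsilon)\rceil.
\end{align*}

\paragraph{The Algorithm.}
We maintain a set $P$ of \emph{pivots} and a set $U\subseteq\Cl\setminus P$ of uncovered clients. Each pivot $p$ has a radius $\rho(p)$, initially $0$, and is either \emph{open} or \emph{closed}. An open pivot also has a bound $u(p)>D(p)$. We start with an arbitrary client $p_1$ as the only pivot. It is open with $u(p_1)=\infty$, and $U=\Cl\setminus\{p_1\}$. While $U\neq\emptyset$, we perform a round of the following three steps.

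\paragraph{Step 1: Choosing a probe.}
Let $y\in U$ maximize $\dist(y,P)$, and put $s=\dist(y,P)$. We call $y$ the \emph{probe} of the round.

\paragraph{Step 2: Testing the open pivots.}
Go through the open pivots $p$ with $\dist(p,y)<u(p)$. For each, put $j=\scale(p,y)$ and ask $(p,j)$. If the answer is no, lower $u(p)$ to $2^j$. If it is yes, call $\textsc{Close}(p,j)$ and end the round at once.

\paragraph{Step 3: Adding a pivot.}
Move $y$ from $U$ to $P$, put $j=\lfloor\log s\rfloor$, and ask $(y,j)$. If the answer is no, $y$ becomes open with $u(y)=2^j$. If it is yes, call $\textsc{Close}(y,j)$.

\medskip
The procedure $\textsc{Close}(p,j)$ is as follows.
\begin{enumerate}
\item While some $x\in U$ has $\scale(p,x)>j$, let $j'$ be the least such scale and ask $(p,j')$. If the answer is yes, set $j:=j'$. Otherwise leave the loop.
\item Put $a=\max\{2^j,2\delta(p)\}$. Ask the fine query: what is the least $\lambda\in\Lambda$ with $\lambda a\ge\min\{D(p),2a\}$?
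\item Set $\rho(p)=\lambda a$, remove $B(p,\rho(p))$ from $U$, and mark $p$ closed.
\end{enumerate}
When $U$ is empty, we output the balls $B(f(p),\delta(p)+\rho(p))$ for $p\in P$. Every client lies in some $B(p,\rho(p))$, so these balls cover $\Cl$. This remains true if the queries are answered incorrectly.

\paragraph{Analysis.}
In Lemmas~\ref{lem:correct} and~\ref{lem:queries} we assume that all answers are correct.

\begin{lemma}\label{lem:correct}
The algorithm creates at most $k$ pivots, stops after at most $2k-1$ rounds, and outputs a cover that $\alpha$-dominates $\B^*$.
\end{lemma}

\begin{proof}
Consider a call of \textsc{Close} for $p$, and let $j$ have its final value. The query $(p,j)$ was answered yes, so $a\le D(p)$. Let $x\in U$ belong to the cluster of $p$. Then $2^{\scale(p,x)}\le D(p)$, so $\scale(p,x)\le j$, since otherwise the loop would have continued. Hence $\dist(p,x)\le\min\{D(p),2a\}\le\rho(p)$. Thus the call removes from $U$ all of the cluster of $p$.

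When Step 3 is reached, every open pivot $p$ satisfies $D(p)<u(p)\le\dist(p,y)$. So $y$ is in the cluster of no open pivot, and by the previous paragraph it is in the cluster of no closed pivot. The pivots therefore lie in distinct clusters. Each round creates or closes a pivot, which gives the bound on the number of rounds.

It remains to show that $\delta(p)+\rho(p)\le\alpha D(p)/2$ for every pivot $p$. This is clear if $p$ is never closed, so let $\rho(p)=\lambda a$. In the case $\alpha=2+\epsilon$ we have $\Cl\subseteq\Fa$, so $\delta(p)=0$. Also $(\lambda-1/L)a\le D(p)$, by the minimality of $\lambda$ or because $\lambda-1/L=1$. Hence $\rho(p)\le(1+\epsilon/2)D(p)$.

In the case $\alpha=3+\epsilon$ we use $\delta(p)\le a/2$. If $\lambda=\min\Lambda$, then $\delta(p)+\rho(p)\le(3+\epsilon)a/2$, which suffices. Otherwise the next smaller element $\lambda'$ of $\Lambda$ satisfies $\lambda'a<D(p)$ and $\lambda-1=\frac32(\lambda'-1)$, so
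\[
\delta(p)+\rho(p)\le\tfrac12a+a+\tfrac32(\lambda'-1)a=\tfrac32\lambda'a<\tfrac32D(p).\qedhere
\]
\end{proof}

To count the queries we need a fact about finite metric spaces. A set is \emph{$r$-separated} if its points have pairwise distances at least $r$. The proof uses the familiar hierarchy of nested nets, and is related to the linear size of compressed net-trees \cite{HM06}. No bound on the dimension is needed.

\begin{lemma}\label{lem:nets}
Let $Q$ be a finite metric space. For each $j\in\mathbb Z$, let $Y_j\subseteq Q$ be $2^j$-separated, and suppose that every $p\in Y_j$ has a \emph{witness} $w\in Q$ with $2^{j-1}\le\dist(p,w)<2^{j+2}$. Then $\sum_j|Y_j|\le12|Q|$.
\end{lemma}

\begin{proof}
Choose maximal $2^i$-separated subsets $N_i$ of $Q$ with $N_{i+1}\subseteq N_i$ for all $i$, starting from a single point for large $i$ and extending greedily. Put $M_j=N_{j-2}\setminus N_{j+4}$. Each point lies in at most six of these sets, so it suffices to prove $|Y_j|\le2|M_j|$.

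For $x\in Q$ choose $\pi(x)\in N_{j-2}$ with $\dist(x,\pi(x))<2^{j-2}$. The map $\pi$ is injective on $Y_j$, so at most $|M_j|$ points $p\in Y_j$ have $\pi(p)\notin N_{j+4}$. Take any other $p\in Y_j$, with witness $w$. Then $0<\dist(\pi(p),\pi(w))<2^{j+3}$, so $\pi(w)\in M_j$. At most one point of $N_{j+4}$ is at distance less than $2^{j+3}$ from $\pi(w)$. Thus $\pi(w)$ determines $\pi(p)$ and hence $p$, and there are at most $|M_j|$ such points $p$.
\end{proof}

\begin{lemma}\label{lem:queries}
The algorithm asks at most $49k$ coarse queries and at most $k$ fine queries.
\end{lemma}

\begin{proof}
There are at most $k$ calls of \textsc{Close}. Each asks one fine query and receives at most one negative answer. Let $Y_j^-$ be the set of pivots $p$ for which $(p,j)$ is answered no in Step 2 or Step 3. Let $Y_j^+$ be the set of pivots for which $(p,j)$ is answered yes at any time. For a fixed pivot, the scales of the former queries strictly decrease and those of the latter strictly increase. So the number of coarse queries is at most $k+\sum_j|Y_j^-|+\sum_j|Y_j^+|$.

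Let $Q$ consist of $p_1$ and all probes. It contains all pivots, and $|Q|\le2k$. We check the hypotheses of Lemma~\ref{lem:nets} for both families, which bounds each sum by $24k$.

\emph{Separation.} At all times,
\begin{equation}\label{eq:inv}
u(p)\le\dist(p,p')\quad\text{for every open pivot $p$ and every other pivot $p'$.}
\end{equation}
Indeed, this holds when $p$ becomes open, $u(p)$ never increases, and a new pivot $y$ is added only when $u(p)\le\dist(p,y)$.

Let $p,p'\in Y_j^-$, where $p'$ received its negative answer first. Just after the answer for $p$ we have $u(p)=2^j$, so \eqref{eq:inv} gives $\dist(p,p')\ge2^j$.

Now let $p,p'\in Y_j^+$. Both get closed, say $p'$ first, and $\rho(p')\ge2^j$. If $p$ is closed in Step 3, then it was still in $U$ after $p'$ was closed, so $\dist(p,p')>2^j$. If $p$ is closed in Step 2, then just before that we have $2^j\le D(p)<u(p)\le\dist(p,p')$ by \eqref{eq:inv}.

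\emph{Witnesses.} For a query $(p,j)$ in Step 2 take the probe, and for a query in Step 3 take the nearest earlier pivot. In both cases the witness is at a distance in $[2^j,2^{j+1})$, and $s<2^{j+1}$.

Finally, consider a query $(p,j)$ inside a call $\textsc{Close}(p,j_0)$. If $j=j_0+1$, the witness of $(p,j_0)$ also serves for $(p,j)$. If $j\ge j_0+2$, take $x\in U$ with $\scale(p,x)=j$. By the choice of the probe, some pivot $w$ has $\dist(x,w)\le s<2^{j_0+1}\le2^{j-1}$. Then $2^{j-1}<\dist(p,w)<2^{j+2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:list}]
Run the algorithm on each of the $2^{49k}|\Lambda|^k$ sequences of $49k$ coarse answers and $k$ fine answers. Abort a run if it needs more answers or more than $k$ pivots. Every run that finishes outputs a $k$-cover, and these covers form the list. The list does not depend on $\B^*$. By Lemmas~\ref{lem:correct} and~\ref{lem:queries}, for every $\B^*$ the run with correct answers finishes and $\alpha$-dominates $\B^*$.

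We maintain $\dist(x,P)$ for all $x\in U$. Then each round, each query and each computation of $f(p)$ costs $O(n)$ time, so a run takes $O(kn)$ time.
\end{proof}

\subsection{From Lists to NUkC}

\begin{theorem}\label{thm:nukc}
For $0<\epsilon\le1$, a $(3+\epsilon)$-approximation for NUkC can be found deterministically in time $O(\log(2/\epsilon))^k\,n$. If $\Cl\subseteq\Fa$, a $(2+\epsilon)$-approximation can be found in time $O(1/\epsilon)^k\,n$.
\end{theorem}

\begin{proof}
A $k$-cover with profile $(\rho_1,\dots,\rho_k)$ yields a solution of dilation $\max_i\rho_i/r_i$. Return the best such solution from the list of Theorem~\ref{thm:list}. An optimal solution of dilation $\alpha^*$ is a $k$-cover with profile $(\alpha^*r_1,\dots,\alpha^*r_k)$, and a cover that $\alpha$-dominates it has dilation at most $\alpha\alpha^*$.
\end{proof}

For the same reason, the list contains an $\alpha$-approximation for every monotone symmetric norm of the radii.

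\section{Hardness}\label{sec:hard}

Fix an integer $\Delta\ge1$ and $\gamma\in(0,1]$. An instance of \emph{Gap-3SAT} is a 3-CNF formula $\varphi$ with $N$ variables, each occurring in at least one and at most $\Delta$ clauses. Its number $M$ of clauses satisfies $N/3\le M\le\Delta N$. The formula is \emph{far} if every assignment violates at least $\gamma N$ clauses, and the task is to distinguish satisfiable formulas from far ones. Gap-ETH \cite{Din16,MR17} asserts that for some $\Delta$, $\gamma$ and $\eta>0$ this cannot be done in time $O(2^{\eta N})$. (Bounded occurrence follows from the usual sparse formulation by \cite{PY91}.) Below, constants may depend on $\Delta$ and $\gamma$, and $N$ is sufficiently large.

Gap-ETH implies ETH, whose standing has recently been challenged \cite{BDF26}. We therefore state our result first as a reduction that needs no hypothesis.

\begin{theorem}\label{thm:red}
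There are constants $a,\kappa>0$ with the following property. Given $\varphi$ and an integer $t\ge1$ such that $q:=2^{at^2}\le N^{\kappa/4}$, one can construct in time $2^{O(N^{1-\kappa})}$ a collection of NUkC instances with $\Cl\subseteq\Fa$ and $k\le2N/t$ such that:
\begin{enumerate}
\item[(i)] if $\varphi$ is satisfiable, some instance has a solution of dilation $1$;
\item[(ii)] if $\varphi$ is far, no instance has a solution of dilation $2+\frac1{25q}$.
\end{enumerate}
\end{theorem}

The idea is to let two balls with a fixed sum of radii encode one of $q$ partial assignments. This works when the balls are centered at clients, because they then need their full doubled radii. However, a ball placed at its intended center has a factor of two to spare, and can give its radius away in exchange for a smaller one. We prevent this with a small set of \emph{guards}: if $\varphi$ is far, only a few balls can use intended centers.

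The guards come from parallel repetition. A \emph{projection game} is a bipartite multigraph with a nonempty set of labels for each vertex and, for each edge $e=(\tau,v)$, a map $\pi_e$ from the labels of the left vertex $\tau$ to those of the right vertex $v$. Parallel edges carry the same map. A labeling satisfies $e$ if $\pi_e$ sends the label of $\tau$ to the label of $v$, and the \emph{value} is the largest fraction of edges satisfied by a labeling. The $b$-fold repetition has $b$-tuples as vertices, edges and labels, with the maps applied coordinatewise.

\begin{theorem}[Parallel repetition for projection games \cite{Rao11}]\label{thm:rao}
For every $\theta>0$ there is an integer $b\ge1$, depending only on $\theta$, such that the $b$-fold repetition of any projection game of value at most $1-\theta$ has value at most $1/32$.
\end{theorem}

We say that a set $Z$ \emph{serves} a family of sets if some member of the family is a subset of $Z$. The next lemma combines Theorem~\ref{thm:rao} with two standard devices, random decoding of label lists \cite{LY94} and pairwise independent sampling \cite{CG89}.

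\begin{lemma}\label{lem:guards}
There is a constant $0<\kappa\le1/25$ such that in time $2^{O(N^{1-\kappa})}$ one can either find that $\varphi$ is unsatisfiable, or construct a set $\mathcal G$, an integer $k_G\le\sqrt N$, and a sequence of $h\le\sqrt N$ nonempty families of subsets of $\mathcal G$ such that:
\begin{enumerate}
\item[(i)] if $\varphi$ is satisfiable, some $Z\subseteq\mathcal G$ of size $k_G$ serves all the families;
\item[(ii)] if $\varphi$ is far, every $Z\subseteq\mathcal G$ of size at most $2k_G$ serves at most $hN^{-\kappa}$ of them.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $b$ be given by Theorem~\ref{thm:rao} for $\theta=\gamma/(12\Delta)$. Put $\kappa=1/(25b)$, $z=\lceil N^\kappa\rceil$ and $g=z^2$. Note that $g^3\le M$. Split the variables into $g$ parts of size at most $\lceil N/g\rceil$. Assign to each clause an ordered triple of parts that contains its variables. Split the clauses of each triple into as few groups of size at most $\lceil M/g^3\rceil$ as possible. This gives at most $2g^3$ groups.

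Define a projection game by joining each group to the three entries of its triple. A label of a part is an assignment to it. A label of a group is an assignment to its parts that satisfies its clauses; if there is none, $\varphi$ is unsatisfiable. The maps are restrictions. If $\varphi$ is far, any labeling of the parts violates a clause in at least $\gamma N/\lceil M/g^3\rceil\ge\gamma g^3/(2\Delta)$ groups. Each such group has an unsatisfied edge, and there are at most $6g^3$ edges, so the value is at most $1-\theta$.

Pass to the $b$-fold repetition. Call its left vertices \emph{tests}; all have degree $3^b$. Every vertex has $2^{O(N/g)}$ labels. Let $k_G$ be the number of edges, so $k_G\le(6z^6)^b\le N^{1/4}/2$. Write $v(e)$ for the right endpoint of $e$. Let $\mathcal G$ consist of the pairs $(e,\beta)$ where $e$ is an edge and $\beta$ is a label of $v(e)$. For a label $\lambda$ of a test $\tau$, put
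\[
\Gamma(\tau,\lambda)=\{(e',\pi_e(\lambda)) : e\text{ is incident to }\tau,\ v(e')=v(e)\}.
\]
A set $Z$ \emph{passes} $\tau$ if it contains $\Gamma(\tau,\lambda)$ for some $\lambda$. If $\varphi$ is satisfiable, some labeling satisfies all edges. Pairing each edge $e$ with the label of $v(e)$ then gives a set of size $k_G$ that passes every test.

Suppose that $\varphi$ is far, $|Z|\le2k_G$, and $Z$ passes a fraction $\mu$ of the tests. Let $L(v)$ be the set of labels $\beta$ such that $(e,\beta)\in Z$ for every edge $e$ at $v$. Then $\sum_e|L(v(e))|\le2k_G$. Give each passed test a label $\lambda$ with $\Gamma(\tau,\lambda)\subseteq Z$, and give each $v$ with $L(v)\ne\emptyset$ a uniformly random label from $L(v)$. Each of the $\mu k_G$ edges $e$ at passed tests is satisfied with probability $1/|L(v(e))|$. By Cauchy--Schwarz, the expected number of satisfied edges is at least $(\mu k_G)^2/(2k_G)$. Hence $\mu^2/2\le1/32$, that is, $\mu\le1/4$.

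Choose a prime $p\in[N^{1/4}/2,N^{1/4}]$. It is at least $z$ and at least the number $T$ of tests. Fix a map $x\mapsto\tau(x)$ from $\mathbb Z_p$ to the tests under which every test has at most $2p/T$ preimages. For each of the $h=p^2$ pairs $(x,y)\in\mathbb Z_p^2$, form the family of all sets
\[
\bigcup_{i=1}^z\Gamma(\tau(x+iy),\lambda_i),
\]
where $\lambda_i$ ranges over the labels of $\tau(x+iy)$. It has $2^{O(zN/g)}=2^{O(N^{1-\kappa})}$ members, and $Z$ serves it exactly when $Z$ passes all $z$ tests. This proves (i). For (ii), choose $(x,y)$ uniformly at random. The $z$ events that $Z$ passes $\tau(x+iy)$ are pairwise independent and have probability at most $1/2$ each. By Chebyshev's inequality, all of them occur with probability at most $(z/4)/(z/2)^2=1/z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:red}]
Take $\kappa$, $\mathcal G$, $k_G$ and the families from Lemma~\ref{lem:guards}. Put $c_0=\lceil8\Delta^2/\gamma\rceil$, $a=3c_0$ and $m=c_0t$, so that $q=2^{3mt}$. If at any point we find that $\varphi$ is unsatisfiable, we output no instances.

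Split the variables into $k_L=\lceil N/t\rceil$ \emph{blocks} of size at most $t$. Split the clauses into $k_C=\lceil M/m\rceil$ sets of size at most $m$, called \emph{checkers}. A checker \emph{reads} the at most $3m$ blocks that contain variables of its clauses. At most $q$ assignments to these blocks satisfy its clauses, and there is at least one unless $\varphi$ is unsatisfiable. We index them by $\sigma\in[q]$, with repetitions if necessary, and write $\sigma|_u$ for the restriction to a block $u$. Give each checker $A$ one of the $h$ families, denoted $\mathcal S_A$. Since $k_C\ge h$, we can use each family at most $2k_C/h$ times. Put
\[
k=k_L+k_G+2k_C\le2N/t.
\]

\paragraph{The instances.}
We build a bipartite graph between \emph{hubs} and clients. Each hub $v$ has a length $\ell(v)$, which is the length of all edges at $v$. For $x\in[2q]$ let $\ell_x=10+x/(4q)$. There are three kinds of hubs.
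\begin{itemize}
\item For each block $u$ and each assignment $\beta$ to it, there is a \emph{label hub} $(u,\beta)$ of length $4$.
\item Each element of $\mathcal G$ is a \emph{guard hub} of length $11$.
\item For each checker $A$, $\sigma\in[q]$, $i\in\{1,2\}$ and $S\in\mathcal S_A$, there is a \emph{selector hub} $(A,\sigma,i,S)$. Its \emph{level} $x$ is $\sigma$ if $i=1$ and $2q+1-\sigma$ if $i=2$, and its length is $\ell_x$. It \emph{demands} the guard hubs in $S$ and the label hubs $(u,\sigma|_u)$ for all blocks $u$ read by $A$.
\end{itemize}
A \emph{client type} is a triple $(A,w,y)$. Here $A$ is a checker and $w\colon[q]\to\{1,2\}$ is any function, as in Feige's partition systems \cite{Fei98}. The \emph{mark} $y$ is a guard hub, a label hub of a block read by $A$, or $\bot$. There are $k+1$ clients of each type. Each of them is adjacent to $y$, unless $y=\bot$, and to every selector hub of the form $(A,\sigma,w(\sigma),S)$ that does not demand $y$.

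Let $\Cl$ be the set of clients and $\Fa$ the set of all vertices. Distances are shortest-path distances, truncated at $24$. We create one instance for each vector $(\nu_1,\dots,\nu_q)$ of nonnegative integers with sum $k_C$. It has $k_L$ \emph{label balls} of radius $4$ and $k_G$ \emph{guard balls} of radius $11$. For each $\sigma$ it also has $\nu_\sigma$ \emph{selector balls} of level $\sigma$ and $\nu_\sigma$ of level $2q+1-\sigma$, where a ball of level $x$ has radius $\ell_x$. Thus the levels of the selector balls add up to $(2q+1)k_C$.

There are at most $(k_C+1)^q$ instances, each with $2^{O(N^{1-\kappa})}$ points. Since $q\le N^{\kappa/4}$, the construction runs within the stated time.

\paragraph{Completeness.}
Suppose that $\varphi$ has a satisfying assignment, and let $\sigma_A$ index its restriction to the blocks read by $A$. Take $Z$ from Lemma~\ref{lem:guards}(i), and choose $S_A\in\mathcal S_A$ with $S_A\subseteq Z$. Use the instance with $\nu_\sigma=|\{A:\sigma_A=\sigma\}|$. Place a ball of radius $\ell(v)$ at each of the following hubs $v$: the label hubs that agree with the assignment, the guard hubs in $Z$, and the hubs $(A,\sigma_A,1,S_A)$ and $(A,\sigma_A,2,S_A)$ for all $A$. A client of type $(A,w,y)$ is adjacent to $(A,\sigma_A,w(\sigma_A),S_A)$ unless that hub demands $y$. In that case there is a ball at $y$. So all clients are covered with dilation $1$.

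\paragraph{Soundness.}
Suppose that $\varphi$ is far and that some instance has a solution of dilation $\alpha=2+\frac1{25q}$. From now on, radii are the dilated radii. We will use the inequalities
\begin{equation}\label{eq:num}
4\alpha<10,\qquad\alpha\ell_{2q}<22,\qquad11\alpha<24,\qquad\alpha\ell_x<2\ell_{x+1}\quad(x<2q).
\end{equation}
All radii are below $24$, so the truncation plays no role.

A ball $B(c,R)$ \emph{activates} a hub $v$ if $\dist(c,v)+\ell(v)\le R$. Every client type is adjacent to an active hub. Indeed, one of its $k+1$ clients is not a center, and the last hub on a shortest path to it from the center of a ball covering it is active.

\begin{claim}\label{cl:act}
A ball that activates a selector or guard hub $v$ is centered at $v$, or is centered at a client adjacent to $v$ and has radius at least $2\ell(v)$. A ball that activates a label hub $v=(u,\beta)$ is centered at $v$, at a client with mark $v$, or at a selector hub of a checker that reads $u$.
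\end{claim}

\begin{proof}
Consider a shortest path from the center $c$ to $v$. If $v$ is a selector or guard hub and the path has at least two edges, then $\dist(c,v)+\ell(v)\ge4+2\ell(v)>24$, which is impossible. Now let $v$ be a label hub. If the path has at least two edges, the hub preceding $v$ is a selector hub of a checker that reads $u$. If it has at least three edges, it uses two edges at that hub, and $\dist(c,v)>24$.
\end{proof}

A ball \emph{works for} $A$ if it activates a selector hub of $A$. We call a triple $(A,\sigma,i)$ active if some hub $(A,\sigma,i,S)$ is active. Claim~\ref{cl:act} and \eqref{eq:num} give the following facts.
\begin{itemize}
\item[(a)] A ball works for at most one checker $A$. For each $\sigma$, it activates at most one of $(A,\sigma,1)$ and $(A,\sigma,2)$. A ball centered at a selector hub activates no other selector hub.
\item[(b)] A label ball activates no selector or guard hub. Any other ball activates at most one guard hub. A selector ball that activates a guard hub is centered at it, and so works for no checker.
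\item[(c)] A selector ball of level $x$ centered at a client activates no selector hub of level above $x$.
\end{itemize}

Let $W_A$ be the set of those $\sigma$ for which both $(A,\sigma,1)$ and $(A,\sigma,2)$ are active. This set is nonempty. Otherwise we could choose $w$ with every $(A,\sigma,w(\sigma))$ inactive, and the type $(A,w,\bot)$ would have no active neighbor. By (a), at least two balls work for each checker.

There are only $2k_C+k_G$ selector and guard balls. So at most $k_G$ checkers have more than two balls working for them, and at most $k_G$ selector balls work for no checker. By (b), the set $Z$ of active guard hubs has size at most $2k_G$.

Call a checker \emph{regular} if exactly two balls work for it and both are selector balls centered at clients.

\begin{claim}\label{cl:reg}
The number $E$ of checkers that are not regular is $O(N^{1-\kappa})$.
\end{claim}

\begin{proof}
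At most $2k_G$ checkers have more than two balls, or a guard ball, working for them. Any other non-regular checker $A$ has exactly two balls, one of which is centered at a selector hub $v=(A,\sigma_0,i_0,S)$. By (a), we can choose $w$ so that the other ball activates no triple $(A,\sigma,w(\sigma))$. For $y\in S$, the type $(A,w,y)$ is not adjacent to $v$, since $v$ demands $y$. Hence it is adjacent to no active selector hub, and $y$ must be active. Thus $Z$ serves $\mathcal S_A$. By Lemma~\ref{lem:guards}(ii), there are at most $2k_CN^{-\kappa}$ such checkers.
\end{proof}

Let $A$ be regular, and let its two balls have levels $x\le x'$. For $\sigma\in W_A$, the triples $(A,\sigma,1)$ and $(A,\sigma,2)$ are activated by different balls. So (c) gives $x\ge\sigma$ and $x'\ge2q+1-\sigma$, and therefore
\[
x+x'\ge2q+1+\max W_A-\min W_A.
\]
Since all levels add up to $(2q+1)k_C$, at most $(2q+1)E$ regular checkers have $|W_A|\ge2$. Call $A$ \emph{good} if it is regular and $W_A$ has a single element $\sigma_A$. At most $(2q+2)E$ checkers are not good.

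If a good checker $A$ reads a block $u$, then the label hub $y=(u,\sigma_A|_u)$ is active. To see this, choose $w$ so that $(A,\sigma,w(\sigma))$ is inactive for all $\sigma\ne\sigma_A$. All hubs $(A,\sigma_A,i,S)$ demand $y$, so $y$ is the only possible active neighbor of the type $(A,w,y)$.

Call a block \emph{spoiled} if it is read by a checker that is not good. The number $n_1$ of spoiled blocks is at most $3m(2q+2)E$. As $mt\le q\le N^{\kappa/4}$, Claim~\ref{cl:reg} gives $tn_1=O(N^{1-\kappa/2})$. Call an unspoiled block $u$ \emph{split} if two checkers $A,A'$ that read it have $\sigma_A|_u\ne\sigma_{A'}|_u$. Let $n_2$ be the number of split blocks.

Every block is read by some checker, so the unspoiled blocks have at least $k_L-n_1+n_2$ active label hubs. None of them is activated by a ball centered at a selector hub. Such a ball would have radius at least $18$ and would activate its own center, so by Claim~\ref{cl:act} a checker reading the block would not be regular. Every other ball activates at most one label hub, again by Claim~\ref{cl:act}. Hence $k_L-n_1+n_2\le k$, that is,
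\[
n_2\le n_1+k_G+2k_C.
\]

Give each block that is neither spoiled nor split the assignment on which its readers agree, and assign the remaining variables arbitrarily. A clause can be violated only if it has a variable in a spoiled or split block. So the number of violated clauses is at most
\[
\Delta t\,(2n_1+k_G+2k_C)\le\frac{2\Delta^2N}{c_0}+o(N)\le\frac{\gamma N}{4}+o(N).
\]
This contradicts the assumption that $\varphi$ is far.
\end{proof}

\begin{corollary}\label{cor:hard}
Consider NUkC with $\Cl\subseteq\Fa$. A $2$-approximation in time $2^{O(k)}n^{O(1)}$ would solve Gap-3SAT, for all $\Delta$ and $\gamma$, in time $2^{O(N/\sqrt{\log N})}$. Under Gap-ETH there are constants $c,\epsilon_0>0$ such that:
\begin{enumerate}
\item[(i)] there is no $2$-approximation in time $2^{ck\sqrt{\log k}}\,n^{O(1)}$;
\item[(ii)] for each fixed $0<\epsilon\le\epsilon_0$, there is no $(2+\epsilon)$-approximation in time $2^{ck\sqrt{\log(1/\epsilon)}}\,n^{O(1)}$.
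\end{enumerate}
\end{corollary}

\begin{proof}
An algorithm with factor at most $2+\frac1{25q}$ decides Gap-3SAT when it is run on all instances of Theorem~\ref{thm:red}. The number of instances and the factor $n^{O(1)}$ together contribute $2^{O(N^{1-\kappa})}$ to the time.

For factor $2$, take $t=\lfloor\sqrt{\kappa\log N/(4a)}\rfloor$. Then $k=O(N/\sqrt{\log N})$, which proves the first statement, and $k\sqrt{\log k}=O(N)$. For factor $2+\epsilon$, take $t=\lfloor\sqrt{\log(1/(25\epsilon))/a}\rfloor$. If $\epsilon_0$ is small enough, then $t\ge1$, $\epsilon\le\frac1{25q}$, and $k\sqrt{\log(1/\epsilon)}=O(N)$ with a constant independent of $\epsilon$. So an algorithm as in (i) or (ii) decides Gap-3SAT in time $2^{O(cN)+o(N)}$. For small $c$ this contradicts Gap-ETH.
\end{proof}

\subsection{Lower Bounds for Lists}\label{sec:lists}

We finish with two unconditional limits on Theorem~\ref{thm:list}. An \emph{$\alpha$-list} is a set of $k$-covers such that every $k$-cover is $\alpha$-dominated by one of them.

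\begin{proposition}
The following hold already for $\Cl=\Fa$.
\begin{enumerate}
\item[(i)] For every $\alpha\ge1$ and $k=3m$, there is a metric on $8m$ points in which every $\alpha$-list has at least $\binom{2m}{m}=2^{\Omega(k)}$ members.
\item[(ii)] For $k=3$ and every $L\ge2$, there is a metric on $5L$ points in which every $\alpha$-list with $\alpha<2$ has at least $L$ members.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Fix $\lambda>\alpha$. Take $2m$ groups, each consisting of two pairs of points. In group $j$, the distance within a pair is $\lambda^j$ and the distance between the pairs is $\lambda^{2m+j}$. Points of different groups are at distance $\lambda^{4m+1}$. For $S\subseteq[2m]$ of size $m$, let $\B_S$ cover each group $j\in S$ by one ball of radius $\lambda^{2m+j}$, and each other group $j$ by two balls of radius $\lambda^j$.

Suppose that $\B$ $\alpha$-dominates $\B_S$. No ball of $\B$ meets two groups, and at most $m$ of its balls have radius at least $\lambda^{2m+1}$. Since there are at most $3m$ balls, exactly $m$ groups receive a single ball. Call this set of groups $S'$. Every other group receives one ball for each of its pairs. So the profile of $\B$ is at least that of $\B_{S'}$.

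The entries of the profiles of $\B_S$ and $\B_{S'}$ are powers of $\lambda>\alpha$, so the profile of $\B_{S'}$ is at most that of $\B_S$. In sorted order, then, $S'$ is coordinatewise at most $S$, and the same holds for their complements. Comparing sums gives $S'=S$. Hence $\B$ $\alpha$-dominates only one of the covers $\B_S$.

(ii) For each $s\in[L]$, take a point $h_s$ and two pairs of points, of diameters $4^{-s}$ and $4^{s-2L-1}$. The point $h_s$ is at distance $2$ from its own two pairs and at distance $1$ from all other points. Points of different pairs are at distance $2$. A ball at $h_s$ and one ball for each of its two pairs form a cover with profile $(1,4^{-s},4^{s-2L-1})$.

A cover that $\alpha$-dominates this one has radii below $2$, $1$ and $1$. There are at least four pairs, so its largest ball is centered at some $h_{s'}$, and its other two balls each cover one pair of $h_{s'}$. This requires $4^{-s'}<2\cdot4^{-s}$ and $4^{s'}<2\cdot4^{s}$, so $s'=s$. Hence the $L$ covers need $L$ different members of the list.
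\end{proof}

\begin{thebibliography}{BFM22}

\bibitem[BDF$^+$26]{BDF26} MIT Hardness Group, J.~Brunner, E.~D. Demaine, F.~Frei, T.~Gomez, M.~Hecher, J.~Li, and J.~Lynch. ETH is dead, long live SH. arXiv:2611.02650, 2026.

\bibitem[BFM22]{BFM22} S.~Bandyapadhyay, Z.~Friggstad, and R.~Mousavi. Parameterized approximation algorithms for $k$-center clustering and variants. In \emph{AAAI}, 2022. arXiv:2112.10195.

\bibitem[BNZ25]{BNZ25} J.~Blauth, C.~N\"obel, and R.~Zenklusen. Toward optimal approximations for resource-minimization for fire containment on trees and non-uniform $k$-center. arXiv:2512.17049, 2025.

\bibitem[BP26]{BP26} J.~Blauth and S.~Pr\"u{\ss}ner. Nearly optimal dilation for non-uniform $k$-center with constant-factor budget violation. arXiv:2611.17100, 2026.

\bibitem[CG89]{CG89} B.~Chor and O.~Goldreich. On the power of two-point based sampling. \emph{J. Complexity}, 5(1), 1989.

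\bibitem[CGK20]{CGK20} D.~Chakrabarty, P.~Goyal, and R.~Krishnaswamy. The non-uniform $k$-center problem. \emph{ACM Trans. Algorithms}, 16(4), 2020.

\bibitem[Din16]{Din16} I.~Dinur. Mildly exponential reduction from gap 3SAT to polynomial-gap label-cover. ECCC TR16-128, 2016.

\bibitem[Fei98]{Fei98} U.~Feige. A threshold of $\ln n$ for approximating set cover. \emph{J. ACM}, 45(4), 1998.

\bibitem[Gad26]{Gad26} A.~Gadekar. FPT approximations for fair sum of radii with outliers and general norm objectives. arXiv:2602.05476, 2026.

\bibitem[GGY26]{GGY26} F.~Grandoni, A.~Gupta, and J.~Yadav. FPT approximation schemes for min-sum radii and min-sum diameters clustering. arXiv:2605.10895, 2026.

\bibitem[Gon85]{Gon85} T.~F. Gonzalez. Clustering to minimize the maximum intercluster distance. \emph{Theoret. Comput. Sci.}, 38, 1985.

\bibitem[HM06]{HM06} S.~Har-Peled and M.~Mendel. Fast construction of nets in low-dimensional metrics and their applications. \emph{SIAM J. Comput.}, 35(5), 2006.

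\bibitem[HS86]{HS86} D.~S. Hochbaum and D.~B. Shmoys. A unified approach to approximation algorithms for bottleneck problems. \emph{J. ACM}, 33(3), 1986.

\bibitem[LMS18]{LMS18} D.~Lokshtanov, D.~Marx, and S.~Saurabh. Slightly superexponential parameterized problems. \emph{SIAM J. Comput.}, 47(3), 2018.

\bibitem[LY94]{LY94} C.~Lund and M.~Yannakakis. On the hardness of approximating minimization problems. \emph{J. ACM}, 41(5), 1994.

\bibitem[MR17]{MR17} P.~Manurangsi and P.~Raghavendra. A birthday repetition theorem and complexity of approximating dense CSPs. In \emph{ICALP}, 2017.

\bibitem[PY91]{PY91} C.~H. Papadimitriou and M.~Yannakakis. Optimization, approximation, and complexity classes. \emph{J. Comput. System Sci.}, 43(3), 1991.

\bibitem[PY00]{PY00} C.~H. Papadimitriou and M.~Yannakakis. On the approximability of trade-offs and optimal access of web sources. In \emph{FOCS}, 2000.

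\bibitem[Rao11]{Rao11} A.~Rao. Parallel repetition in projection games and a concentration bound. \emph{SIAM J. Comput.}, 40(6), 2011.

\end{thebibliography}

\end{document}
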